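\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\lev}{\operatorname{lev}}

\title{Throughput Limits for Transaction Fee Mechanisms\\ that are Incentive Compatible with High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When block space is finite, no nontrivial transaction fee mechanism is always incentive compatible for both users and miner--user coalitions \cite{CS}. Ganesh, Hartline, Sinha, and vonAllmen \cite{GHSV} proposed requiring incentive compatibility only with high probability, and analyzed posted prices for independent demands. This paper studies that requirement over all anonymous mechanisms whose random choices are published in advance.

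For capacity $K$, transactions of size at most one, and $h$-bit values, we give a prior-free mechanism that wastes at most $12ch/\delta$ units of space on every instance. With probability at least $1-\delta$, no coalition of at most $c$ users, with or without the miner, has a profitable deviation. We prove a matching lower bound of $\Omega(\min(K,ch/\delta))$ when $c\le K$, $\delta\le 10^{-3}$, and $h$ is at least a sufficiently large multiple of $\log(2K)$.

For independent demands with a known atomless prior, fixed $c$, and $\delta=K^{-\gamma}$, the optimal waste on the worst prior is $K^{\gamma+o(1)}$ for $0<\gamma\le 1/2$ and $(1+o(1))\sqrt{(2\gamma-1)K\ln K}$ for $\gamma>1/2$. Posted prices are asymptotically suboptimal for every $\gamma>0$.
\end{abstract}

\section{Introduction}

We begin with the \emph{Ferry Problem}:
\begin{quote}
A ferry has $K$ units of deck space. Drivers with vehicles of size at most one bid for a place. The ferryman chooses the load, and he may take bribes, turn drivers away, or enter vehicles of his own. The port authority sees only the manifest, from which it computes the fares and the ferryman's wage. It may draw its rules at random each morning, but must post them before boarding starts. How full can the ferry be if, on most days, nobody can profit by cheating?
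\end{quote}

In a blockchain, the ferry is a block, the ferryman is the miner, and the port authority is the protocol. Chung and Shi \cite{CS} showed that with real-valued bids, if cheating must be unprofitable on \emph{every} day, the block has to be empty.

Ganesh, Hartline, Sinha, and vonAllmen \cite{GHSV} suggested settling for most days. A posted price whose proceeds are burned is immune to manipulation whenever the demand fits in the block. They call the probability of this event availability, and they bound its tradeoff with throughput, the expected fraction of the block that is used. If demands are independent and the price is tuned to them, availability $1-\delta$ costs about $\sqrt{K\log(1/\delta)}$ units of space.

Two questions remain. The first is whether this cost is due to the incentive constraints or only to the use of a posted price. The second is whether anything can be guaranteed when demand is correlated or unknown. The latter matters in practice: Ethereum's observed availability is lower than their bounds predict, which they attribute to a price that lags behind demand. We answer both questions.

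\subsection*{Results}

Call an instance \emph{good} if no coalition of at most $c$ users, with or without the miner, can gain anything by deviating. The coalition sees all bids and all of the mechanism's random choices, may exchange side payments, and may create any number of fake transactions. The \emph{waste} is the space left unused for which there was demand.

Our main result concerns values that are integers of $h$ bits. Suppose that every instance must be good with probability at least $1-\delta$. Then the optimal worst-case expected waste is
\[
\Theta\bigl(\min(K,\;ch/\delta)\bigr).
\]
The upper bound (Theorem~\ref{thm:upper}) holds for all parameters. The lower bound (Theorem~\ref{thm:lower}) holds for $c\le K$, $\delta\le10^{-3}$, and $h\ge C_0\log_2(2K)$, where $C_0$ is an absolute constant. Thus throughput on congested instances tends to one whenever $ch/\delta=o(K)$, with no prior, no independence, and no secrets from the miner. In the standard case of unit sizes and $c=1$, only user truthfulness is relaxed: the miner and miner--user pairs never gain.

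The mechanism attaches a random \emph{quota} to each price. A block is charged the highest price whose quota it meets. The miner receives the price of $c$ units, and the rest is burned. If the miner lowers the price, he loses at least what $c$ accomplices save. To raise it, he must pay for enough overpriced transactions to reach a new quota. The quotas depend on the binary expansion of the price, in such a way that no demand curve is likely to come close to a quota that matters.

The lower bound assumes neither uniform prices nor any particular reward rule. Its starting point is that losing bids can be forged for free. Consequently, a mechanism reading the bids from high to low must essentially decide where to stop without looking ahead. We construct instances on which such a decision is often sensitive to a single group of $c$ users.

\subsection*{Characterization for Independent Demands}

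Now suppose that demands are independent with a known atomless prior, that $c$ is fixed, and that $\delta=K^{-\gamma}$. Theorem~\ref{thm:bayes} gives the optimal expected waste on the worst prior, and shows that Poisson demand is asymptotically worst.
\begin{center}
\begin{tabular}{l|c|c}
 & best mechanism & best posted price, Poisson demand\\ \hline
$0<\gamma\le 1/2$ & $K^{\gamma+o(1)}$ & $(1+o(1))\sqrt{2\gamma K\ln K}$\\[2pt]
$\gamma>1/2$ & $(1+o(1))\sqrt{(2\gamma-1)K\ln K}$ & $(1+o(1))\sqrt{2\gamma K\ln K}$
\end{tabular}
\end{center}
There is a transition at $\delta=K^{-1/2}$. For polynomially larger $\delta$, the square-root loss of posted prices can be avoided. For smaller $\delta$, every mechanism suffers it.

\subsection*{Related Work}

Roughgarden \cite{R} and Chung and Shi \cite{CS} formulated the incentive requirements for transaction fee mechanisms. The finite-block impossibility persists for unbounded integer bids \cite{GY1}, and related impossibilities hold for other notions of collusion \cite{CRS,GY2}. The question we study is due to \cite{GHSV}, whose analysis complements that of Chawla, Devanur, and Lykouris \cite{CDL} for unit demands.

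Truthfulness with high probability goes back to Archer, Papadimitriou, Talwar, and Tardos \cite{APTT} and to Goldberg and Hartline \cite{GH03}. Goldberg and Hartline \cite{GH05} used consensus estimates to protect against small coalitions of bidders. We borrow their idea of a random offset that makes a price insensitive to a few bids. Their auctioneer is trusted, whereas a miner can delete and insert arbitrarily many bids after seeing the offset.

Other work bounds the size of a deviation's gain rather than the probability that a profitable deviation exists. Uniform-price designs with small gains in large markets appear in \cite{LSZ,Y,BEOS}. Shi, Chung, and Wu \cite{SCW} study additive approximations, as well as a model in which multi-party computation restrains the miner. In that model, Wu, Shi, and Chung \cite{WSC} pay the miner when the number of confirmed bids passes a threshold. A price-dependent reward that offsets the savings of accomplices is used in the burning second-price auction of \cite{CS}, under the assumption that unconfirmed overbids carry a future cost. We make no such assumption.

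Our dyadic quotas resemble the tree constructions of differential privacy under continual observation \cite{DNPR}. The nested intervals in our lower bound are inspired by the adversary of Cohen, Lyu, Nelson, Sarl\'os, and Stemmer \cite{CLNSS} for private threshold monitoring. We do not use results from that literature.

\section{The Ferry Problem}

\subsection{Model}

The capacity $K$ and the coalition bound $c$ are positive integers. A \emph{profile} is a finite set of users. User $i$ has a transaction of fixed size $d_i\in(0,1]$ and a value $v_i$ per unit of size. The total demand is $D=\sum_i d_i$. Values and bids lie in a common set, which is $\{0,\dots,2^h-1\}$ in Theorems~\ref{thm:upper} and~\ref{thm:lower} and $[0,\infty)$ in Theorem~\ref{thm:bayes}. Lemmas~\ref{lem:quota}--\ref{lem:copy} apply to both sets.

A \emph{block} is a finite list of (bid, size) pairs. A deterministic mechanism specifies which blocks are legal, together with two rules.
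\begin{enumerate}
\item The \emph{inclusion rule} tells an honest miner which legal block to build from the submitted transactions. It is anonymous: the block depends only on the multiset of submitted pairs. Ties between identical transactions are broken in any fixed way.
\item The \emph{block rule} is run by the protocol and sees only the block. It confirms entries of total size at most $K$. A confirmed entry pays between zero and its bid times its size, and other entries pay nothing. The miner's reward is at most the total payment.
\end{enumerate}
Blocks may contain unconfirmed entries, and our lower bounds allow any number of them. A randomized mechanism draws a deterministic one using a \emph{seed}. The seed is independent of the profile and is published before anyone acts. All rules and events are assumed measurable.

A user's utility is $d_iv_i$ minus her payment if she is confirmed, and zero otherwise. The miner's utility is his reward. A \emph{coalition} consists of at most $c$ users, with or without the miner. It knows the seed and the profile. Its users may change their bids or withdraw, and it may submit any number of fake transactions, which have value zero. If it contains the miner, it may build any legal block from the submitted transactions. Everyone else acts honestly. The coalition's utility is the sum of its members' utilities, less the payments of its fake transactions.

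\begin{definition}
Given the seed, a profile is \emph{good} if no coalition can obtain strictly more utility than it does under honest play. Otherwise it is \emph{bad}.
\end{definition}

For $c=1$, goodness is the conjunction of user incentive compatibility, miner incentive compatibility, and $1$-side-contract-proofness \cite{CS}, imposed at one profile. Under a burned posted price, every profile whose demand at that price fits is good. The probability of goodness therefore extends the role that availability plays in \cite{GHSV}.

The users confirmed under honest play are \emph{winners}, and the others are \emph{losers}. The \emph{waste} is $\min(D,K)$ minus the total size of the winners. When $D\ge K$, throughput is $1-\E[\text{waste}]/K$. \emph{Welfare} is the sum of $d_iv_i$ over the winners, and OPT is the largest such sum over sets of total size at most $K$.

\subsection{Limits of Throughput and Incentive Compatibility}

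\begin{theorem}\label{thm:upper}
Let values lie in $\{0,\dots,2^h-1\}$, let $\delta\in(0,1)$, and suppose that $w=12ch/\delta$ is at most $K$. There is a mechanism with the following properties at every profile.
\begin{enumerate}
\item[(a)] The profile is good with probability at least $1-\delta$.
\item[(b)] For every seed, the waste is at most $w$ and the welfare is at least $(1-w/K)\,\mathrm{OPT}$.
\item[(c)] If $c=1$ and all transactions, including fake ones, have size one, then for every seed no coalition containing the miner gains by deviating.
\end{enumerate}
\end{theorem}

If $w>K$, the mechanism that confirms nothing is always good and wastes at most $K$.

\begin{theorem}\label{thm:lower}
There are absolute constants $C_0,\kappa>0$ such that the following holds whenever $c\le K$, $0<\delta\le10^{-3}$, and $h\ge C_0\log_2(2K)$. Suppose a mechanism makes every unit-size profile with values in $\{0,\dots,2^h-1\}$ good with probability at least $1-\delta$. Then at some such profile with $D\ge K$, its expected waste is at least
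\[
w_0=\kappa\min(K,\;ch/\delta),
\]
and its expected welfare is at most $(1-w_0/(4K))\,\mathrm{OPT}$.
\end{theorem}

The factor $c$ in Theorem~\ref{thm:lower} uses coalitions that do not contain the miner. If among those only single users must be deterred, the case $c=1$ still gives $\Omega(\min(K,h/\delta))$. Letting $h\to\infty$ also shows that with real values and $\delta\le10^{-3}$, every prior-free mechanism wastes a constant fraction of the block at some profile.

\subsection{Analysis of Throughput and Incentive Compatibility}

We prove Theorem~\ref{thm:upper} here. We then outline the proof of Theorem~\ref{thm:lower}, which is completed in Appendix~\ref{app:lower}.

A \emph{quota mechanism} is given by a menu of prices $0\le t_0<\dots<t_H$ and by quotas $q(t_0)=0$ and $q(t_1),\dots,q(t_H)\in[c,K-1]$. It works as follows.
\begin{itemize}
\item A block is legal if its total size is at most $K$. The honest miner sorts transactions by decreasing bid and includes the longest prefix that fits.
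\item The price of a block is the highest menu price $t$ such that the entries bidding at least $t$ have total size at least $q(t)$.
\item These entries are confirmed and pay $t$ per unit. The miner receives $c(t-t_0)$.
\end{itemize}
The payments cover the reward because $q(t)\ge c$ for $t>t_0$.

Let $N(t)$ be the total size of the users with value at least $t$, and let $t^*$ be the highest menu price with $N(t^*)\ge q(t^*)$. For any $t$, an honestly built block either contains all bids of at least $t$, or contains more than $K-1$ units of them. Its price is therefore the highest one whose quota is met by the submitted bids. Under honest play this price is $t^*$.

\begin{lemma}\label{lem:quota}
A profile is good for a quota mechanism if
\begin{enumerate}
\item[(C1)] the users with value strictly above $t^*$ have total size at most $K$,
\item[(C2)] $N(t)\le q(t)-c$ for every menu price $t>t^*$, and
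\item[(C3)] either $t^*=t_0$ or $N(t^*)\ge q(t^*)+c$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (C1), honest play gives each user $i$ utility $d_i(v_i-t^*)_+$. Consider a deviation that results in price $t$.

If the miner is honest, then by (C3) the users outside the coalition already meet the quota of $t^*$. So $t\ge t^*$, and no transaction of the coalition yields more than before.

Suppose the coalition contains the miner and $t\le t^*$. The reward falls by $c(t^*-t)$. Each of the at most $c$ users gains at most $t^*-t$, and fake transactions gain nothing.

Finally, suppose the coalition contains the miner and $t>t^*$. The reward rises by $c(t-t^*)$, and no transaction yields more than before. The confirmed size is at least $q(t)\ge N(t)+c$. Hence confirmed transactions with true value below $t$ have total size at least $c$. They bid at least $t$, so they belong to the coalition. One with value $v$ yields $v-t$ per unit, instead of $(v-t^*)_+\ge v-t^*$. Together they lose at least $c(t-t^*)$, which cancels the extra reward.
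\end{proof}

For an integer $j\ge1$, let the \emph{level} $\lev(j)$ be the exponent of the largest power of two dividing $j$. Between two distinct integers of equal level there is always one of higher level.

\begin{lemma}\label{lem:ruler}
Let $H<2^h$ and $B>2c$, let $\xi$ be uniform on $[0,Bh]$, and for a constant $\bar q$ set
\[
q(t_j)=\bar q-B\lev(j)-\xi\qquad(1\le j\le H).
\]
Then at every profile, (C2) and (C3) both hold with probability at least $1-6c/B$.
\end{lemma}

\begin{proof}
Put $f(j)=\bar q-B\lev(j)-N(t_j)$, so that $q(t_j)-N(t_j)=f(j)-\xi$. Call $j\in\{1,\dots,H\}$ a \emph{record} if $f(j)<f(j')$ for all $j'>j$. The minimum of $f$ over $\{j,\dots,H\}$ is attained at the first record in that range.

Suppose no record $j$ has $|f(j)-\xi|<c$, and write $t^*=t_k$. If $k\ge1$, then $k$ is a record with $f(k)\le\xi$, which gives (C3). If $k<H$, the minimum of $f$ over indices above $k$ exceeds $\xi$ and is attained at a record, which gives (C2).

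It remains to count the records with $f(j)\in[-c,Bh+c]$. Since $f$ increases along the records, these are consecutive records. Let $j<j'$ be two successive ones. Their levels differ. Otherwise some $k$ between them has a higher level and $N(t_k)\ge N(t_{j'})$, so $f(k)<f(j')$, although $j'$ minimizes $f$ above $j$. Moreover, since $N$ is nonincreasing,
\[
f(j')-f(j)\ge B\,\bigl(\lev(j)-\lev(j')\bigr).
\]
The decreases in level along these records therefore sum to at most $(Bh+2c)/B<h+1$, and hence to at most $h$. Levels lie in $\{0,\dots,h-1\}$, so the increases sum to at most $2h-1$. There are thus at most $3h$ such records. The probability that $\xi$ is within $c$ of one of their $f$-values is at most $3h\cdot2c/(Bh)=6c/B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the menu $t_j=j$ for $0\le j<2^h$ and the quotas of Lemma~\ref{lem:ruler}, with $\bar q=K-1$ and $B=6c/\delta$. For $j\ge 1$,
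\[
q(t_j)\ge K-1-B(2h-1)\ge K-w+c,
\]
so these quotas are admissible. Condition (C1) always holds, since either $t^*$ is the largest possible value or $N(t^*+1)<q(t^*+1)<K$. Lemmas~\ref{lem:quota} and~\ref{lem:ruler} give (a).

If $t^*=0$, then either everyone wins or the winners have total size above $K-1$. If $t^*>0$, they have total size at least $q(t^*)\ge K-w$. The winners form a prefix in order of decreasing value per unit, so (b) follows.

For coalitions containing the miner, the proof of Lemma~\ref{lem:quota} did not use (C3). It used (C2) only to find $c$ units of confirmed transactions with value below $t$. Since $N(t)<q(t)$ for $t>t^*$, at least one such transaction always exists. This proves (c).
\end{proof}

Both lower bounds rest on the miner's ability to copy the block of another profile. For a deterministic mechanism and a unit-size profile $v$, let $W(v)$ be the multiset of winners' values and let $R(v)$ be the reward.

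\begin{lemma}\label{lem:copy}
Let $v$ and $v'$ be good unit-size profiles.
\begin{enumerate}
\item[(a)] If $W(v)$ is contained in the multiset of values of $v'$, then $R(v')\ge R(v)$.
\item[(b)] Suppose $R(v')\ge R(v)$. Let $i$ be a user of $v$, and let $i'$ be a winner of $v'$ who pays $p'$. Suppose the other winners of $v'$ can be matched, value for value, to distinct users of $v$ other than $i$. Then the utility of $i$ at $v$ is at least $v_i-p'$.
\item[(c)] Every winner at $v$ pays at least the value of every loser. In particular, no loser has a higher value than a winner.
\item[(d)] If $W(v)=W(v')$, then a winner at $v$ and a winner at $v'$ with equal values pay equal amounts.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the miner at $v'$ can rebuild the honest block of $v$, placing real users in the confirmed positions and fake transactions in the others. He earns $R(v)$ at no cost.

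For (b), the miner and $i$ can rebuild the block of $v'$ in the same way, with $i$ taking the bid and position of $i'$. They earn $R(v')+v_i-p'$, which cannot exceed $R(v)$ plus the honest utility of $i$.

Part (c) is (b) with $v'=v$ and $i$ a loser. For (d), part (a) gives $R(v)=R(v')$, and (b) then applies in both directions.
\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
Users come in groups of $c$. Near the capacity limit, the groups form $\Theta(h)$ piles, each with a geometric number of groups of mean $\Theta(1/\delta)$. The piles descend through a random sequence of nested intervals. Below them lie many background users at every value.

Suppose the mechanism stops after some prefix at one good profile. By Lemma~\ref{lem:copy}, it cannot go past that prefix at a good profile whose remaining values are sufficiently low, since the miner could copy the longer block using background users. So the stopping point is nearly determined by the prefix.

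Now take the first pile at which the mechanism is ready to stop, and move its groups one at a time into the next pile. At some step, a group that moves down is served at a lower price, so a bad profile must occur along the way. The geometric pile sizes make all profiles on this path equally likely. This forces a failure probability of the order of the reciprocal of the pile size, unless the mechanism often stops before all the piles.
\end{proof}

\section{Independent Demands}

\subsection{Model}

An \emph{independent prior} has finitely many users, drawn independently. Each is either absent or has a random size in $(0,1]$ and a random value in $[0,\infty)$. The distribution of each value has no atoms. The mechanism may depend on the prior, and probabilities are now over both the profile and the seed.

For each prior, take the infimum of the expected waste over mechanisms whose profile is good with probability at least $1-\delta$. Let $w^*(K,\delta)$ be the supremum of this quantity over independent priors.

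In the \emph{Poisson market}, all sizes are one and the values form a Poisson process of unit intensity on $[0,2K]$. It is a limit of independent priors.

\subsection{Results}

\begin{theorem}\label{thm:bayes}
Fix $c\ge1$ and $\gamma>0$. As $K\to\infty$,
\[
w^*(K,K^{-\gamma})=
\begin{cases}
K^{\gamma+o(1)}&\text{if }\gamma\le1/2,\\[2pt]
(1+o(1))\sqrt{(2\gamma-1)K\ln K}&\text{if }\gamma>1/2.
\end{cases}
\]
The lower bounds hold for the Poisson market, already with $c=1$.
\end{theorem}

For comparison, Stirling's formula shows that for fixed $z>0$, a Poisson variable of mean $K-\sqrt{zK\ln K}$ exceeds $K$ with probability $K^{-z/2+o(1)}$. The best posted price with availability $1-K^{-\gamma}$ therefore wastes $(1+o(1))\sqrt{2\gamma K\ln K}$ in the Poisson market.

The proof is in Appendix~\ref{app:bayes}. For $\gamma>1/2$, two prices suffice. A posted price fails whenever demand is anywhere above the supply. A two-price quota mechanism essentially fails only when demand is within $c$ of the quota, which saves a factor of about $\sqrt K$ in probability. For the lower bound, we add random high-value users one at a time. A winner can be displaced only next to a bad profile, and someone must be displaced before the block overflows.

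\section{Implications for fee design}

A posted price has to be estimated from earlier blocks. The mechanism of Theorem~\ref{thm:upper} reads its price from the current block, so its guarantee survives sudden or correlated changes in demand. Its only random input is one public number, which must be independent of the users' values and sizes.

The guarantee is meant for large blocks. With $c=1$, $h=8$, and $\delta=0.05$, the bound on waste is $1920$ units, which is under two percent of a block with $K=10^5$. At the effective supply $K=40$ that \cite{GHSV} use for Ethereum, the bound says nothing.

Our model has a single block and coalitions of bounded size. It does not address strategies that span several blocks, collusion by all users at once, or off-chain threats by the miner \cite{GTW}. We also do not bound a coalition's gain at a bad profile.

\section{Conclusions and future work}

Allowing a small probability of failure removes the finite-block impossibility for values of bounded precision, even without a prior. In the range of Theorem~\ref{thm:lower}, and until the loss is comparable to the whole block, each bit of precision costs $\Theta(c/\delta)$ units of space. With a known independent prior, the square-root loss of posted prices becomes a limit for all mechanisms only when $\delta$ falls to about $K^{-1/2}$.

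Three questions remain open. The constants in Theorems~\ref{thm:upper} and~\ref{thm:lower} are far apart. The lower bound does not cover coarse value scales with $h<C_0\log_2(2K)$. Finally, our lower bounds do not apply to mechanisms that draw fresh randomness after the block is built and evaluate deviations in expectation.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume $\delta\ge10^{-3}/K$. Raising $\delta$ to this value weakens the hypothesis and leaves $\min(K,ch/\delta)=K$. Set
\[
n=\lfloor K/c\rfloor+1,\quad Q=\lceil n/\delta\rceil,\quad \sigma=nQ,\quad T=\lfloor h/8\rfloor,\quad \beta=100\delta,\quad L=\min\Bigl(n,\Bigl\lfloor \frac{T}{8\beta}\Bigr\rfloor\Bigr).
\]
Here $\sigma=O(K^3)$ and $3^{T}\le2^{h/5}$. If $C_0$ is large enough, then
\begin{equation}\label{eq:params}
T\ge4,\qquad \sigma<2^{h-1},\qquad 3^{T+2}\sqrt{\sigma/2^{h-2}}\le\delta .
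\end{equation}

\subsection{The hard distribution}

A \emph{sample} consists of three independent parts.
\begin{itemize}
\item \emph{Locations.} Start with $[\ell_0,x_0]=[2^{h-2},2^{h-1}]$. For $r=1,\dots,T+1$, draw $x_r$ uniformly from $[\ell_{r-1},x_{r-1}]$ and set $\ell_r=(\ell_{r-1}+x_r)/2$. The intervals $[\ell_r,x_r]$ are nested.
\item \emph{Pile sizes.} Draw $s_1,\dots,s_{T+1}$ independently, with $\P(s_r=j)=\beta(1-\beta)^j$ for $j\ge0$. Set $a_0=n-L$ and $a_r=a_{r-1}+s_r$.
\item \emph{Offsets.} For $i=1,\dots,n$, draw $y_i$ independently and uniformly from the integers $(n-i)Q+1,\dots,(n-i+1)Q$.
\end{itemize}
The profile has $n$ fixed groups of $c$ users. Group $i$ lies in pile $r$ for the least $r\in\{0,\dots,T\}$ with $i\le a_r$, and in pile $T+1$ if there is no such $r$. If group $i$ lies in pile $r$, its members have value $v_i=\lfloor x_r\rfloor+y_i$, so that
\[
x_r<v_i\le x_r+\sigma .
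\]
There are also $K$ \emph{background users} at each integer value in $[0,x_{T+1}]$. All sizes are one. Note that $2^h>v_1>\dots>v_n>x_{T+1}\ge2^{h-2}$.

Until the last step, fix the seed, and let $b$ be the probability that the sampled profile is bad.

Let $u=(u_1,\dots,u_k)$ with $k\ge1$. Suppose some good unit-size profile has as its winners exactly $c$ users of each value $u_1,\dots,u_k$. Then let $\pi(u)$ be the payment of a winner of value $u_k$. It is well defined by Lemma~\ref{lem:copy}(d). Call a sample \emph{regular} if
\begin{enumerate}
\item[(R1)] its profile is good,
\item[(R2)] no group contains both a winner and a loser,
\item[(R3)] $x_{T+1}-\ell_{T+1}\ge\sigma$, and
\item[(R4)] there is no $r\in\{1,\dots,T\}$ with $1\le a_r<n$ for which $\pi(v_1,\dots,v_{a_r})$ is defined and lies in $[x_{r+1},x_{r+1}+\sigma]$.
\end{enumerate}
Let $I$ be the event that the sample is not regular. Since $nc>K$, Lemma~\ref{lem:copy}(c) shows that the winners of a regular sample are exactly groups $1,\dots,m$ for some $0\le m<n$.

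\begin{lemma}\label{lem:regular}
$\P(I)\le b+2\delta$.
\end{lemma}

\begin{proof}
Suppose the profile is good and group $i$ contains both a winner and a loser. By Lemma~\ref{lem:copy}(c), its winners pay their value, so the group has utility zero. With the rest of the sample fixed, this happens for at most one value of $y_i$. Indeed, if it happened for two, the group would obtain positive utility at the higher value by bidding the lower one. So the probability that (R1) holds and (R2) fails is at most $n/Q\le\delta$.

Let $\lambda_r=x_r-\ell_r$. The ratios $\lambda_r/\lambda_{r-1}$ are independent and uniform on $[0,1/2]$, so $\E[\lambda_r^{-1/2}]=(2\sqrt2)^r\lambda_0^{-1/2}$. Given the offsets, the pile sizes, and $x_1,\dots,x_r$, the quantity $\pi(v_1,\dots,v_{a_r})$ is determined, while $x_{r+1}$ is uniform on an interval of length $\lambda_r$. Thus (R4) fails at $r$ with probability at most $\E[\min(1,\sigma/\lambda_r)]\le\E[\sqrt{\sigma/\lambda_r}]$. By Markov's inequality, (R3) fails with probability at most $\E[\sqrt{\sigma/\lambda_{T+1}}]$. These bounds sum to at most $\delta$ by \eqref{eq:params}.
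\end{proof}

\subsection{The prefix nearly determines the stopping point}

For a sequence $u$ of length $0\le k<n$, let $Z(u)$ be the supremum of $\ell_{T+1}$ over all regular samples with $(v_1,\dots,v_k)=u$ and $m\le k$. Set $Z(u)=-\infty$ if there is no such sample.

\begin{lemma}\label{lem:stop}
Consider a regular sample and $0\le k<n$.
\begin{enumerate}
\item[(a)] If $m\le k$, then $Z(v_1,\dots,v_k)\ge\ell_r$ for every $r\le T+1$.
\item[(b)] If group $k+1$ lies in a pile $r$ with $x_r<Z(v_1,\dots,v_k)$, then $m\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition, since $\ell_r\le\ell_{T+1}$.

For (b), choose a regular sample, marked with tildes, that has the same first $k$ group values, $\tilde m\le k$, and $\tilde\ell_{T+1}>x_r$. By (R3), every $i>k$ satisfies
\[
v_i\le x_r+\sigma<\tilde x_{T+1}<\tilde v_{k+1}.
\]
Lemma~\ref{lem:copy}(a) gives $R(v)\ge R(\tilde v)$. Suppose that $m>k$. Pick a member $i'$ of group $k+1$ at $v$. The other winners of $v$ can be matched to users of $\tilde v$: the first $k$ groups to themselves, and the rest to background users. By Lemma~\ref{lem:copy}(b), a member of group $k+1$ at $\tilde v$ has utility at least $\tilde v_{k+1}-v_{k+1}>0$. But that user loses, a contradiction.
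\end{proof}

For $1\le r\le T$, let $\mathcal F_r$ be generated by the offsets, $s_1,\dots,s_{r-1}$, and $x_1,\dots,x_r$. For $j\ge0$, let $z_r(j)$ be $Z$ evaluated at the values that the first $a_{r-1}+j$ groups would have if $s_r=j$. Set $z_r(j)=-\infty$ if $a_{r-1}+j\ge n$. Put $\bar z_r(j)=\max_{0\le i\le j}z_r(i)$. These quantities are $\mathcal F_r$-measurable.

Say that round $0$ has an \emph{alarm} if $\ell_1\le Z(v_1,\dots,v_{a_0})$. Say that round $r\in\{1,\dots,T\}$ has an alarm if
\[
\ell_{r+1}\le\bar z_r(s_r+1).
\]
Let $A_r$ be the event that the first alarm is in round $r$. The alarms of rounds before $r$ are determined by $\mathcal F_r$. Since $\ell_{r+1}-\ell_r=(x_{r+1}-\ell_r)/2$, for every $z$ and $0\le r\le T$ we have
\begin{equation}\label{eq:half}
\P(\ell_{r+1}\le z\mid x_0,\dots,x_r)\le2\,\P(x_{r+1}<z\mid x_0,\dots,x_r).
\end{equation}

\subsection{Alarms force irregular samples}

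\begin{lemma}\label{lem:slide}
For $1\le r\le T$, we have $\P(A_r\cap I)\ge\frac{\beta}{3}\,\P(A_r)$.
\end{lemma}

\begin{proof}
Fix everything except $(s_r,s_{r+1})$, and suppose that there is no alarm before round $r$. Fix $S\ge1$. For $0\le j\le S$, let $\omega_j$ be the sample with $(s_r,s_{r+1})=(j,S-j)$. We claim:
\begin{quote}
If $x_{r+1}<\bar z_r(S-1)$, then some $\omega_j$ lies in $A_r\cap I$.
\end{quote}
Write $a=a_{r-1}$. Choose $j_1\le S-1$ with $x_{r+1}<z_r(j_1)$, and note that $a+j_1<n$. Let $j_0\le j_1$ be the least index with $\ell_{r+1}\le z_r(j_0)$. Round $r-1$ has no alarm, so $z_r(0)<\ell_r\le\ell_{r+1}$, and hence $j_0\ge1$. The samples $\omega_{j_0-1},\dots,\omega_{j_1}$ all lie in $A_r$. Suppose they are all regular.

In $\omega_{j_1}$, group $a+j_1+1$ lies in pile $r+1$, so Lemma~\ref{lem:stop}(b) gives $m(\omega_{j_1})\le a+j_1$. Lemma~\ref{lem:stop}(a) and the minimality of $j_0$ give $m(\omega_{j_0-1})>a+j_0-1$. Hence there is $j\in[j_0,j_1]$ such that $k=a+j$ satisfies
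\[
m(\omega_j)\le k\le m(\omega_{j-1}).
\]
Let $v$ and $v'$ be the profiles of $\omega_j$ and $\omega_{j-1}$. They can differ only in the value of group $k$, which lies in pile $r$ at $v$ and in pile $r+1$ at $v'$. Thus $v'_k\le v_k$ and $v'_k\le x_{r+1}+\sigma$. By bidding $v'_k$ at $v$, all members of group $k$ are confirmed and pay at most $v'_k$. There are two cases.
\begin{itemize}
\item If $m(\omega_j)<k$, then group $k$ loses at $v$. The two profiles have different outcomes, so $v'_k<v_k$, and the deviation is profitable.
\item If $m(\omega_j)=k$, then each member pays $\pi(v_1,\dots,v_k)$ at $v$. Group $k+1$ loses, and it lies in pile $r+1$ because $j<S$. By Lemma~\ref{lem:copy}(c), the payment exceeds $x_{r+1}$. By (R4), it then exceeds $x_{r+1}+\sigma\ge v'_k$. The deviation is again profitable.
\end{itemize}
Both cases contradict (R1), which proves the claim.

Every pair $(s_r,s_{r+1})$ with sum $S$ has probability $\beta^2(1-\beta)^S$. So on the event that no alarm precedes round $r$, the claim and \eqref{eq:half} give
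\begin{align*}
\P(A_r\cap I\mid\mathcal F_r)
&\ge\sum_{S\ge1}\beta^2(1-\beta)^S\,\P\bigl(x_{r+1}<\bar z_r(S-1)\mid\mathcal F_r\bigr)\\
&\ge\frac12\sum_{j\ge0}\beta^2(1-\beta)^{j+2}\,\P\bigl(\ell_{r+1}\le\bar z_r(j+1)\mid\mathcal F_r\bigr)\\
&=\frac{\beta(1-\beta)^2}{2}\,\P(A_r\mid\mathcal F_r).
\end{align*}
Since $\beta\le1/10$, the factor is at least $\beta/3$. Taking expectations proves the lemma.
\end{proof}

\subsection{Completing the proof}

Let $E$ be the event that at most $ca_0$ users win. By Lemma~\ref{lem:stop}(b), a regular sample with $x_1<Z(v_1,\dots,v_{a_0})$ lies in $E$. The values $v_1,\dots,v_{a_0}$ depend only on the offsets, so \eqref{eq:half} gives
\[
\P(A_0)\le2\P(I)+2\P(E).
\]
The events $A_r$ are disjoint, so Lemma~\ref{lem:slide} gives $\sum_{r=1}^T\P(A_r)\le3\P(I)/\beta$.

A regular sample with $a_T\ge n$ has an alarm. Indeed, by Lemma~\ref{lem:stop}(a), there is one in the least round $r$ with $m\le a_r$.

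To bound $\P(a_T<n)$, view the $s_r$ as the numbers of failures before successive successes in Bernoulli trials with success probability $\beta$. Then $a_T<n$ requires $T$ successes among the first $T+L$ trials. By Markov's inequality, this has probability at most $\beta(T+L)/T\le1/4$.

Combining these bounds with Lemma~\ref{lem:regular},
\[
1\le\frac14+\Bigl(3+\frac3\beta\Bigr)(b+2\delta)+2\P(E).
\]
Now average over the seed. The mean of $b$ is at most $\delta$, so the middle term averages to at most $9\delta+0.09<0.1$. Therefore $\P(E)\ge1/4$.

On $E$, the waste is at least $K-c(n-L)\ge c(L-1)$. So some profile in the support has expected waste at least $c(L-1)/4$. Since $c(n-1)\ge K/2$ and $\lfloor T/(8\beta)\rfloor-1=\Omega(h/\delta)$, this is at least $\kappa\min(K,ch/\delta)$ for an absolute constant $\kappa>0$.

The $K$ highest values of this profile lie in $[2^{h-2},2^h]$. Each wasted unit therefore lowers welfare by at least $2^{h-2}\ge\mathrm{OPT}/(4K)$. \qed

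\section{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}

Throughout, $\delta=K^{-\gamma}$, the constant $\varepsilon>0$ is arbitrarily small, and $K$ is large.

\subsection{Upper bounds}

We use two standard bounds for a sum $X$ of independent $[0,1]$-valued variables with $\E[X]\le\nu$:
\[
\E[e^X]\le e^{(e-1)\nu},\qquad
\P(X\ge\nu+a)\le\exp\Bigl(-\frac{a^2}{2\nu+2a/3}\Bigr)\quad(a>0).
\]
The function $\mu(t)=\E[N(t)]$ is continuous and decreases to zero. For $a>0$, let $\tau(a)$ be the least $t\ge0$ with $\mu(t)\le a$. Then $\mu(\tau(a))=\min(a,\mu(0))$. All estimates below are uniform over priors.

\paragraph{The case $\gamma\le1/2$.}
Let the menu $t_0<\dots<t_H$ consist of the distinct numbers among $\tau(1),\dots,\tau(2K)$. Each of the at most $2K$ cells $[t_j,t_{j+1})$ and $[t_H,\infty)$ has expected demand at most one. With probability at least $1-\delta/2$, every cell has demand at most $g=(\gamma+2)\ln K$.

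Use the quotas of Lemma~\ref{lem:ruler} with $\bar q=K-g$, $B=12c/\delta$, and $h=\lceil\log_2(2K)\rceil$. They lie in $[K-g-2Bh,\,K-g]\subseteq[c,K-1]$. The menu price just above $t^*$, if there is one, misses its quota. So when every cell has demand at most $g$, we have $N(t^*)\le K$, which gives (C1). By Lemmas~\ref{lem:quota} and~\ref{lem:ruler}, the profile is good with probability at least $1-\delta$.

If $t^*>t_0$, the waste is at most $g+2Bh=O(K^\gamma\log K)$. If $t^*=t_0$, the waste is at most one, unless $t_0>0$ and $N(t_0)<K$. When $t_0>0$ we have $\mu(t_0)=2K$, so by Chebyshev's inequality this exception has probability $O(1/K)$. The expected waste is therefore $O(K^\gamma\log K)$.

\paragraph{The case $\gamma>1/2$.}
Put
\[
w=\sqrt{(2\gamma-1+\varepsilon)K\ln K},\qquad \Delta=2\sqrt{\gamma K\ln K},\qquad t_0=\tau(K-w),\qquad t_1=\tau(K-w-\Delta).
\]
Then $\P(N(t_1)>K)\le K^{-2\gamma+o(1)}=o(\delta)$. If $t_0=t_1$, both are zero, and the single price zero suffices, with waste at most one.

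Otherwise use the menu $\{t_0,t_1\}$, and draw $q(t_1)$ uniformly from $[K-\Delta-2\sqrt K,\,K-\Delta-\sqrt K]$. Conditions (C2) and (C3) hold unless $|N(t_1)-q(t_1)|<c$. This event has probability at most
\[
\frac{2c}{\sqrt K}\,\P\bigl(N(t_1)\ge K-\Delta-2\sqrt K-c\bigr)
\le\frac{2c}{\sqrt K}\,e^{-(1-o(1))w^2/(2K)}
=K^{-\gamma-\varepsilon/2+o(1)}.
\]
Condition (C1) holds unless $N(t_1)>K$ or $N(t_0)-N(t_1)>\Delta+\sqrt K$. The difference has mean at most $\Delta$, so the latter event has probability $e^{-\Omega(\sqrt{K/\ln K})}$. The profile is thus bad with probability $o(\delta)$.

The price is $t_1$ with probability $o(1)$, and then the waste is at most $\Delta+2\sqrt K=O(w)$. At price $t_0$, the waste is at most one if $t_0=0$, and at most $1+(K-N(t_0))_+$ otherwise. In the latter case $N(t_0)$ has mean $K-w$ and variance at most $K$, so $\E[(K-N(t_0))_+]\le w+\sqrt K$. The expected waste is at most $(1+o(1))w$.

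\subsection{Lower bounds}

Consider $n$ unit-size users, each present with probability $2K/n$ and with a value uniform on $[0,2K]$. As $n\to\infty$, the set of values converges in total variation to the Poisson market $\eta$. Waste is at most $K$, so it suffices to treat mechanisms for which $\eta$ is bad with probability at most $2\delta$.

Values are almost surely distinct, and none of the deviations below relies on tie-breaking. We therefore identify a profile with its set of values, and call the set good if it is good for some naming of the users. Write $v+y$ and $v-x$ for adding and removing a point. We use the Mecke formula \cite{LP}: for measurable $f\ge0$,
\[
\E\sum_{x\in\eta}f(x,\eta-x)=\int_0^{2K}\E[f(x,\eta)]\,dx .
\]

Let $n_+(v)$ be the number of points of $v$ in $[K,2K]$. Let $y_1,y_2,\dots$ be independent and uniform on $[K,2K]$, and put $\eta_j=\eta+y_1+\dots+y_j$. By $j$ applications of the Mecke formula, the law of $\eta_j$ has density
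\begin{equation}\label{eq:density}
n_+(n_+-1)\cdots(n_+-j+1)/K^j
\end{equation}
with respect to the law of $\eta$.

Now let $g=4\ln K$. Call $v$ \emph{typical} if $n_+(v)<2K$ and every open subinterval of $[0,2K]$ of length $g$ contains a point of $v$. Call $(v,y)$ \emph{quiet} if $v$ and $v+y$ are good and every winner at $v$ also wins at $v+y$.

\begin{lemma}\label{lem:quiet}
Fix the seed and let $b=\P(\eta\text{ is bad})$. Then
\[
\P\bigl(\eta\text{ is typical and }(\eta,y_1)\text{ is not quiet}\bigr)\le(3+2g)\,b .
\]
\end{lemma}

\begin{proof}
Write $y=y_1$. By \eqref{eq:density},
\begin{equation}\label{eq:plusone}
\P\bigl(n_+(\eta)<2K\text{ and }\eta+y\text{ is bad}\bigr)\le2b .
\end{equation}
It remains to bound by $2gb$ the probability of the following event: $v=\eta$ is typical, both $v$ and $v+y$ are good, and some winner at $v$ loses at $v+y$.

Fix a finite set $u$. Whenever $u+x$ is good and $x$ wins there, she pays the same amount $p(u)$. Otherwise one such value would gain by bidding another.

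On the event in question, let $x$ be the lowest winner at $v$, and let $u=v-x$. By the Mecke formula, almost surely no point $x\in\eta$ equals $p(\eta-x)$, so we may assume $x>p(u)$. By Lemma~\ref{lem:copy}(c), no point of $v$ lies in $(p(u),x)$. Since $v$ is typical, $x\le p(u)+g$. The same lemma shows that $x$ loses at $v+y$.

If $y<x$, then $y$ also loses at $v+y$, so $R(v)\ge R(v+y)$ by Lemma~\ref{lem:copy}(a). Lemma~\ref{lem:copy}(b) then gives the loser $x$ utility at least $x-p(u)>0$ at $v+y$. This is impossible, so $y>x$.

Suppose $u+y$ is good. Then $y$ wins there, since bidding $x$ would give her positive utility, and she pays $p(u)$. The winners of $v+y$ lie in $u+y$, so $R(u+y)\ge R(v+y)$. Lemma~\ref{lem:copy}(b), with $x$ taking the position of $y$, again gives the loser $x$ positive utility at $v+y$. Hence $u+y$ is bad.

We have found a point $x\in\eta$ such that $u=\eta-x$ satisfies $x\in[p(u),p(u)+g]$, $n_+(u)<2K$, and $u+y$ is bad. By the Mecke formula and \eqref{eq:plusone}, the expected number of such points is at most $2gb$.
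\end{proof}

Set
\[
M=\lfloor K^{\gamma-\varepsilon}\rfloor\quad\text{if }\gamma\le1/2,\qquad
M=\Bigl\lfloor\sqrt{(2\gamma-1-\varepsilon)K\ln K}\Bigr\rfloor\quad\text{if }\gamma>1/2,
\]
and let $A=\sqrt K(\ln K)^{1/4}$. Let $G$ be the event that $\eta$ is typical, has at least $K$ points, and satisfies $|n_+(\eta)-K|\le A$. Chebyshev's inequality and a union bound over consecutive intervals of length $g/2$ give $\P(G)=1-o(1)$.

On $G$, every $\eta_j$ with $j<M$ is typical and has $n_+(\eta_j)\le K+A+j$. At such sets, the density \eqref{eq:density} is at most
\[
\prod_{i=1}^{M}\Bigl(1+\frac{A+i}{K}\Bigr)\le K^{o(1)}e^{M^2/(2K)} .
\]
Apply Lemma~\ref{lem:quiet}, change measure, and average over the seed. The probability that $G$ holds and some pair $(\eta_j,y_{j+1})$ with $0\le j<M$ is not quiet is at most
\[
M\cdot K^{o(1)}e^{M^2/(2K)}\cdot(3+2g)\cdot2\delta\le K^{-\varepsilon/2+o(1)} .
\]
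So with probability $1-o(1)$, the event $G$ holds, $\eta_M$ is good, and every winner at $\eta$ still wins at $\eta_M$.

Let $\theta=K+g(A+M+1)$. Since $\theta-K=o(K)$, Markov's inequality shows that with probability $1-o(1)$, all but $o(M)$ of $y_1,\dots,y_M$ exceed $\theta$. Assume all these events, and let $m$ be the number of winners at $\eta$.

If $m<K-M$, the waste at $\eta$ exceeds $M$. Otherwise, by Lemma~\ref{lem:copy}(c), at most $A+M$ points of $\eta$ in $[K,2K]$ lose. Since $\eta$ is typical, its lowest winner is then at most $\theta$. That user still wins at $\eta_M$, and hence so does every $y_j>\theta$. The capacity constraint gives $m+(1-o(1))M\le K$.

In both cases the waste at $\eta$ is at least $(1-o(1))M$. Waste is never negative, so the same bound holds for its expectation. Letting $\varepsilon\to0$ completes the proof. \qed

\end{document}
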